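# HOW MUCH OF THE ENDOGENOUS GRID SURVIVES THE ROOFTOP CUT? AN ISOPERIMETRIC LAW FOR DISCRETIZED GAUSSIAN SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With discrete choices, the endogenous grid method produces sub-optimal points that must be cut. We determine how much of the grid survives. We study finite-horizon models with $N$ continuous states, an invertible Euler equation, polyhedral constraints on the post-state, and shocks with smooth densities that are replaced by quadrature nodes. First, as any convergent positive-weight rule is refined, the surviving share tends to an explicit limit $\rho$. This limit is independent of the rule and can be below one even when the exact problem is strictly concave in the post-state. Second, for Gaussian shocks and well-conditioned transitions, we bound $\rho$ through the Gaussian isoperimetric function of the future choice probabilities. If the exact problem is also uniformly concave in the post-state, with primitives bounded per asset, a fixed horizon and $2\le K\le 2^N$ discrete choices, the worst case is $\rho=\exp(-\Theta(\sqrt{N\log K}))$. For fixed $K$, the order $\sqrt N$ is attained by every such model whose next choice is uncertain and moves shadow values by order one per asset. Third, the upper bound on survival already holds, up to a constant in the exponent, with an explicit finite number of Monte Carlo draws.

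**Key Words:** discrete and continuous choices, endogenous grid method, quadrature, Gaussian isoperimetry

**JEL Classification:** C61, C63

## 1. Introduction

The endogenous grid method (EGM) of Carroll (2006) fixes an end-of-period 'post-state' and uses the Euler equation to find the state at which it would be chosen. In a concave problem every point found this way is optimal. With discrete choices some are not, and an upper envelope step discards them (Fella, 2014; Iskhakov et al., 2017; Druedahl and Jørgensen, 2017).

Dobrescu and Shanker (2024), henceforth DS, develop this approach in arbitrary dimension. They write the value function as the envelope of concave functions, one for each contingent plan of future discrete choices. Their rooftop-cut (RFC) algorithm uses tangent planes to these functions to delete sub-optimal points. DS bound the error of the policy interpolated from what remains, and they note that the optimal points may form a proper subset of the grid (their Remark 4). We ask how large that subset is, and how its size depends on the dimension.

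One might expect almost nothing to be cut when risk is large enough to make the exact problem concave and the quadrature is accurate. This is false. Each node creates its own kinks, and each kink opens a hole in the set of optimal post-states. More nodes make the holes smaller and more numerous, but their total volume does not vanish.

Our first result identifies the limit (Theorem 1). Near a post-state $y$, the surviving share tends to
$$\rho(y)=\frac{\det(\text{curvature of the objective when future discrete choices adjust})}{\det(\text{curvature of the objective when they are frozen})}$$
if $y$ is optimal in the exact model, and to zero otherwise. The formula holds for every convergent rule with positive weights, at every date, and with constraints that may bind in the future.

Our main result gives the dependence on dimension for Gaussian shocks and well-conditioned transitions (Theorem 2). Let $p$ be next period's choice probabilities and set
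$$\mathcal I(p)=\sum_d\phi\big(\Phi^{-1}(p_d)\big),$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. If shadow values jump by at least $\delta$ wherever the choice switches, then $-\log\rho\ge c\,\delta\,\mathcal I(p)$. Conversely, suppose the exact problem is uniformly concave in the post-state and its primitives are bounded per asset. Then $-\log\rho$ is at most a weighted sum, over future dates, of $\sqrt N\,\mathcal I(p)$ and an entropy term. For a fixed horizon and number of choices, the two bounds have the same order when the jump is of order one per asset and the next choice is uncertain. One binary choice can therefore leave only a share $e^{-c\sqrt N}$ of the grid, and within this class it cannot do worse than $e^{-C\sqrt N}$.

Finally, the loss is not an artifact of taking the number of nodes to infinity. Theorem 3 gives the upper bound on survival for finitely many Monte Carlo draws.

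Several ingredients have precedents. Iskhakov et al. (2017) observe that quadrature creates artificial jumps in computed policies, and Clausen and Strub (2020) show that optimal choices avoid kinks. The ordering of our two curvatures is the Le Chatelier principle (Milgrom and Roberts, 1996), and the bias of derivatives that ignore jumps is familiar in simulation (Glasserman, 1991). Sampling can also create extra solutions of a regular limiting problem (Nair et al., 1986; Nutz et al., 2020; Wang et al., 2026). As in Kac–Rice counts of such solutions, our determinants come from the area formula.

One half of Theorem 2 rests on the isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1974). The other half is a reverse inequality, in the spirit of those for convex sets (Ball, 1993; Nazarov, 2003) and polynomial threshold sets (Kane, 2011). Our decision regions need be of neither type, and we use the change of variables of Ramer (1974) instead. We know of no earlier formula for the surviving share of an endogenous grid, or bound on it.

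Section 2 sets up the problem. Section 3 derives the surviving share and relates it to RFC. Section 4 treats high dimension, Section 5 gives two applications, and Section 6 concludes. All proofs are in the appendix.

## 2. General setup and preliminaries

**2.1. Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the operator norm. Subscripts $m$ and $y$ denote partial derivatives, and matrix inequalities refer to the semidefinite order. A function $V$ is $\Lambda$-semiconvex if $V+\Lambda|\cdot|^2/2$ is convex.

**2.2. The dynamic problem and its discretizations.** Dates are $t=0,\dots,T$. The agent observes a discrete state $z$ from a finite set and a continuous state $m\in\mathbb R^N$, and makes one of at most $K$ discrete choices $d$. Write $\xi=(z,d)$.

At $t<T$ the agent also picks a post-state $y$ in a compact polytope $Y\subset\mathbb R^N$ with non-empty interior $Y^{\rm o}$. The next state is $(z',By+w)$, where $w$ is an independent draw from $\nu$. The objects $Y,z',B,\nu$ and the reward $u$ may depend on $(t,\xi)$, which we usually suppress. With $\beta\in(0,1]$,
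$$V_T(z,m)=\max_d u_T(\xi,m),\qquad W_t(\xi,y)=\beta\int V_{t+1}(z',By+w)\,\nu(dw),$$
$$Q_t(\xi,m,y)=u_t(\xi,m,y)+W_t(\xi,y),\qquad V_t(z,m)=\max_d\max_{y\in Y}Q_t(\xi,m,y).$$
We call this the *exact model*. The following assumptions hold throughout, with $\alpha>0$ and $\Lambda\ge1$.

**Assumption (A.1)** Rewards are $C^2$ and concave in the continuous variables on the whole space, with $\|\nabla^2u\|\le\Lambda$. For $t<T$:

- $u_{yy}\le-\alpha\,\mathrm{Id}$ and $\|B\|\le\Lambda$;
- $m\mapsto u_y(m,y)$ is a diffeomorphism of $\mathbb R^N$ for each $y$;
- $y\mapsto u_m(m,y)$ is injective for each $m$.

**Assumption (A.2)** Each $\nu$ has a finite second moment and a $C^1$ density $f$ with $\int(1+|w|)|\nabla f|\,dw<\infty$.

**Assumption (A.3)** In the exact model, for each $t$ and $z$, the set of $m$ at which two current discrete choices are optimal is null.

Assumption A.1 makes the Euler equation invertible. For example, it covers $u=U(m-y)$ with $U$ strongly concave and $\nabla^2U$ bounded. Assumption A.3 holds for almost every vector of choice-specific constants added to the rewards, because a function has only countably many level sets of positive measure.

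*Model $n$* replaces each $\nu$ by a finitely supported probability measure $\nu^n$. We require only that $\nu^n\to\nu$ weakly, with convergent second moments. Gauss–Hermite rules qualify, and Monte Carlo samples do so almost surely. A superscript $n$ marks the objects of model $n$, and $n=\infty$ denotes the exact model.

**2.3. Plans and frozen curvature.** A *continuation plan* $\pi$ at $(t,\xi)$ specifies every later discrete choice as a Borel function of the intervening shocks. A *plan* also specifies the current choice. The future choice-specific value functions of DS are
$$W^\pi(y)=\beta\int v^{\pi(w)}(By+w)\,\nu^n(dw),\qquad v^\pi(m)=\max_{y\in Y}\{u(m,y)+W^\pi(y)\}.$$
Here $\pi(w)$ is the plan followed after shock $w$, and $v^\pi=u_T$ at date $T$. Let $y^\pi(m)$ be the maximizer.

The discrete choices generated by an optimal policy form a plan, so $W^n=\max_\pi W^\pi$ and $V^n=\max_\pi v^\pi$. A plan is *optimal at a point* if it attains the maximum there. For finite $n$ there are finitely many plans, once we ignore shocks outside the support.

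**Claim 1.** *In the exact model $W$ is $C^2$. If $\pi$ is optimal at $y$, then $H(y):=\nabla^2W^\pi(y)$ exists and does not depend on the choice of $\pi$. The function $H$ is continuous, $H\le0$, and $\Gamma:=\nabla^2W-H\ge0$.*

The *free* and *frozen* curvatures of the objective are
$$A=-u_{yy}-\nabla^2W,\qquad A^0=-u_{yy}-H=A+\Gamma .$$
The gap $\Gamma$ is the curvature contributed by future agents at the margin between discrete choices.

## 3. The surviving share of the grid

**3.1. Main limit.** Fix $t<T$ and $\xi$. Where $W^n$ is differentiable, EGM returns the unique state $m=\Theta^n(y)$ satisfying
$$u_y(m,y)+\nabla W^n(y)=0 .$$
Such a point $y\in Y^{\rm o}$ *survives* if it maximizes $Q^n(\Theta^n(y),\cdot)$ over $Y$. Let $\mathcal S_n$ be the set of survivors, and write $\Theta$ and $\mathcal S$ for the exact model. Define
$$\rho(y)=\mathbf 1_{\mathcal S}(y)\,\frac{\det A(\Theta(y),y)}{\det A^0(\Theta(y),y)}\in[0,1].\tag{1}$$

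**Theorem 1. (Surviving share)** *For every Borel set $U\subset Y^{\rm o}$,*
$$\lim_{n\to\infty}|U\cap\mathcal S_n|=\int_U\rho(y)\,dy .$$
*If $f>0$, $B$ is invertible and $V_{t+1}(z',\cdot)$ is not $C^1$, then $\rho<1$ everywhere.*

Call the exact problem *concave at $(t,\xi)$* if $Q_{yy}<0$ on $\mathbb R^N\times Y$. In that case $\mathcal S=Y^{\rm o}$, so exact integration would cut nothing, while quadrature cuts a share $1-\rho$. The same factor appears in the slope of the computed policy. Let $y^n(m)$ maximize $Q^n(m,\cdot)$, and let $y(m)$ be its exact counterpart.

**Corollary 1.** *Suppose the exact problem is concave at $(t,\xi)$. For almost every $m\in\Theta(Y^{\rm o})$, each $y^n$ is differentiable at $m$ and $y^n(m)\to y(m)$. However,*
$$\partial_my^n(m)\to(A^0)^{-1}u_{ym},\qquad\text{whereas}\qquad\partial_my(m)=A^{-1}u_{ym}.$$
*In particular, $\det\partial_my^n(m)/\det\partial_my(m)\to\rho(y(m))$.*

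With one asset, the computed marginal propensity to save thus converges to $\rho$ times the true one.

**3.2. The rooftop cut in practice.** Take as exogenous grid the points $y_i\in Y^{\rm o}$ of a uniformly shifted copy of $\epsilon\mathbb Z^N$. Set $m_i=\Theta^n(y_i)$, $v_i=Q^n(m_i,y_i)$ and $\lambda_i=u_m(m_i,y_i)$. Given a search radius $r$ and a jump threshold $\bar J$, RFC deletes point $l$ if some $j$ satisfies
$$|m_j-m_l|<r,\qquad v_j+\lambda_j\cdot(m_l-m_j)>v_l,\qquad|y_j-y_l|>\bar J\,|m_j-m_l| .$$

**Proposition 1.** *Suppose the exact problem is concave at $(t,\xi)$. Let $U\subset Y^{\rm o}$ be compact, let $n$ be finite and sufficiently large, and let $\bar J\ge\Lambda/\alpha$. As $\epsilon\to0$ with $r\to0$ and $r/\epsilon\to\infty$,*
$$\epsilon^N\,\mathbb E\,\#\{\text{grid points in }U\text{ retained by RFC}\}\to|U\cap\mathcal S_n| .$$

**Remark 1.** The grid is refined here before the quadrature, so it resolves the kinks. The deleted points are sub-optimal in model $n$, but only slightly so when $n$ is large. Our results concern the yield of the grid and the slope of the policy. The level of the policy still converges.

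## 4. The cut in high dimension

**4.1. Main bounds.** We add the following assumptions, whose constants do not depend on $N$.

**Assumption (G.1)** Each $\nu$ is Gaussian, $\mathcal N(b,\sigma^2\mathrm{Id})$, and $\|B^{-1}\|\le\Lambda$.

**Assumption (G.2)** At every $(t,\xi)$ with $t<T$, $Q_{yy}\le-\alpha\,\mathrm{Id}$ on $\mathbb R^N\times Y$. The means $b$, the points of each $Y$, and the gradients of the rewards at the origin have norm at most $\Lambda\sqrt N$.

The second part of G.2 says that these quantities are of order one per asset.

Let $p_t=p_t(\xi,y)$ be the probabilities of the date $t+1$ discrete choices, given the post-state $y$. Let $\mathrm{Ent}(p)=\sum_dp_d\log(1/p_d)$. The function $\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and comparable to $q\sqrt{\log(1/q)}$ for $q\le1/2$. Hence, for absolute constants $c$ and $C$,
$$c\,(1-\max_dp_d)\le\mathcal I(p)\le C\sqrt{\log K}.\tag{2}$$

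We say that *the jump is at least $\delta$* if, at every state $(z',m)$ where two date $t+1$ choices are tied, some two optimal decisions have shadow values $u_m$ at distance at least $\delta$.

**Theorem 2. (Isoperimetric law)** *Let G.1 hold and let $y\in Y^{\rm o}$.*

*(1) If the jump is at least $\delta$, then*
$$-\log\rho(y)\ \ge\ \frac{\beta}{4\Lambda^3\sigma}\,\delta\,\mathcal I(p_t).$$

*(2) If G.2 holds, then*
$$-\log\rho(y)\ \le\ C\sum_{j=0}^{T-t-1}\kappa^j\,\mathbb E\Big[\sqrt N\,\mathcal I(p_{t+j})+\mathrm{Ent}(p_{t+j})\Big].$$
*The expectation is along the exact optimal path from $y$. The constant $C$ depends only on $\alpha,\Lambda,\sigma$, and $\kappa=\beta\alpha^{-2}\sup\|B\|^2\sup\|u_{my}\|^2$.*

To see why $\mathcal I$ appears, note that next period's decision boundaries contribute to $\operatorname{tr}\Gamma$ through their Gaussian area, weighted by the jump. Isoperimetry says that this area cannot be small when the choice is uncertain. Item (2) says that the weighted area cannot be large, whatever the shape of the decision regions.

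**Corollary 2.** *Let G.1 and G.2 hold, and let $2\le K\le2^N$. Then*
$$\rho\ge\exp\big(-C_T\sqrt{N\log K}\big),$$
*where $C_T$ depends only on $\alpha,\Lambda,\sigma,T$. If $\kappa<1$, it can be replaced by $C/(1-\kappa)$, uniformly in $T$.*

*If also the jump is at least $\eta\sqrt N$ and no entry of $p_t$ exceeds $1-\eta$, then $\rho(y)\le\exp(-c\,\eta^2\sqrt N)$, where $c>0$ depends only on $\beta,\Lambda,\sigma$.*

Section 5.2 shows that the order $\sqrt{N\log K}$ is attained for every $N$ and every $K$ in this range.

**4.2. Finitely many draws.** Let $V$ be the date $t+1$ value function of the exact model or of any fixed discretization. Let $p$ be its choice probabilities from $y$ under the Gaussian shock. We now compute the date $t$ expectation of $V$ by averaging over $n$ independent draws.

**Theorem 3. (Finite-sample bound)** *Let G.1 hold and let the jump of $V$ be at least $\delta>0$. Set $r_n=\beta\delta/(16\Lambda^3n)$. If $\operatorname{dist}(y,\partial Y)\ge2\Lambda r_n$, then*
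$$\mathbb P(y\text{ survives})\le\Big[\sum_d\Phi\big(\Phi^{-1}(p_d)-r_n/\sigma\big)\Big]^n .$$
*If also $r_n(1+|\Phi^{-1}(p_d)|)\le\sigma$ whenever $0<p_d<1$, then*
$$\mathbb P(y\text{ survives})\le\exp\Big(-\frac{\beta\,\delta\,\mathcal I(p)}{16e\Lambda^3\sigma}\Big).$$

Suppose $\delta$ is of order $\sqrt N$, while the choice probabilities and the distance to the boundary are bounded away from zero. Then of order $\sqrt N$ draws already produce the loss $e^{-c\sqrt N}$, and further draws never remove it.

## 5. Applications

Both applications have $T=1$, $\beta=1$, $B=\mathrm{Id}$, standard normal shocks, and a discrete choice only at date 1.

**5.1. Application 1: Saving before a binary decision.** Let $N=1$ and $Y=[-1,1]$, with
$$u_0=-\tfrac12(m-y)^2,\qquad u_1=-\tfrac12m^2+\delta dm,\qquad d\in\{0,1\}.$$
Here $A^0=2$ and $A=2-\delta\phi(y)$. For $0<\delta<2\sqrt{2\pi}$ the exact problem is concave, and
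$$\rho(y)=1-\delta\phi(y)/2 .$$
Take $\delta=2$. Near $y=0$, about 40% of the grid is cut in the limit, under any rule. Between its jumps, the computed marginal propensity to consume is $1/2$ for every $n$. The true one at $y=0$ is $1-1/A\approx0.17$.

**5.2. Application 2: Options on many assets.** Fix $1\le k\le N$ and $q=\lfloor N/k\rfloor$, and select $k$ disjoint blocks $m^{(i)}$ of $q$ assets. For each block, the agent may accept a premium in exchange for a quadratic penalty on that block. Specifically,
$$u_0=-|m-y|^2,\qquad u_1=\tfrac12\sum_{i=1}^kd_i\big(q-|m^{(i)}|^2\big),\qquad d\in\{0,1\}^k,$$
and $Y=[-q^{-1/2},q^{-1/2}]^N$.

**Proposition 2.** *This model satisfies A.1–A.3, G.1 and G.2 with $\alpha=1/2$, $\Lambda=4$ and $\sigma=1$. For every $y\in Y^{\rm o}$,*
$$\rho(y)\le\exp\big(-\sqrt{Nk}/17\big).$$

Taking $k=\lfloor\log_2K\rfloor$ shows that the first bound in Corollary 2 is sharp up to the constant.

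## 6. Conclusions

The share of an endogenous grid that survives the cut has a limit determined by the model, and the choice of quadrature rule does not affect it. Under Gaussian shocks it is controlled by choice probabilities and by jumps in shadow values. Under G.1 and G.2 and at a fixed horizon, the worst case is $\exp(-\Theta(\sqrt{N\log K}))$. This loss comes on top of the usual cost of gridding $N$ dimensions.

The results have three limits. We assume a finite horizon. We assume risk in every continuous state and constraints that do not involve $m$, which excludes the two applications in DS as they stand. Finally, our lower bound on survival is asymptotic in the number of nodes, and only the upper bound is proved for finite samples.

## Appendix A. Convergence of the frozen curvature

Throughout, $n_k\to\infty$, and the constant sequence $n_k=\infty$ is allowed. Plans $\pi_k$ belong to model $n_k$. By Skorokhod's theorem we may take $w_k\sim\nu^{n_k}$ and $w\sim\nu$ with $w_k\to w$ almost surely. Let $\iota(y,s)$ be the solution $m$ of $u_y(m,y)=s$. It is $C^1$ by A.1.

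**Lemma 1.**

*(a) In every model, $v^\pi$ and $W^\pi$ are concave, and their gradients are Lipschitz with constants $\Lambda$ and $\Lambda^3$. The policy $y^\pi$ is $(\Lambda/\alpha)$-Lipschitz, and $\nabla v^\pi(m)=u_m(m,y^\pi(m))$. Hence $V^n$ is $\Lambda$-semiconvex and $W^n$ is $\Lambda^3$-semiconvex.*

*(b) $V^n\to V$ and $W^n\to W$ locally uniformly, and $W$ is $C^2$.*

*(c) If $y_k\to y$ and $\pi_k$ is optimal at $y_k$, then $\nabla W^{\pi_k}(y_k)\to\nabla W(y)$.*

*Proof.* (a) Concavity is preserved by expectations and by partial maximization. The function $v^\pi$ is also a maximum of $\Lambda$-semiconvex functions, so its gradient exists, is $\Lambda$-Lipschitz, and has the stated form. Averaging gives the bound for $W^\pi$. Adding the variational inequalities at $m$ and $m'$ gives $\alpha|y^\pi(m)-y^\pi(m')|\le\Lambda|m-m'|$.

(b) Since $Y$ is compact, $|V^n(m)|\le C(1+|m|^2)$ and $|\nabla v^\pi(m)|\le C(1+|m|)$, uniformly in $n$ and $\pi$. The variables $|w_k|^2$ are uniformly integrable, so convergence follows by backward induction. The function $x\mapsto\int V(x+w)f(w)\,dw$ has Hessian $-\int\nabla V(m)\nabla f(m-x)^\top dm$. This is continuous in $x$ by A.2.

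(c) Let $s_k=\nabla W^{\pi_k}(y_k)$, which is a bounded sequence. For every $y'$,
$$W^{n_k}(y')\ge W^{n_k}(y_k)+s_k\cdot(y'-y_k)-\Lambda^3|y'-y_k|^2/2 .$$
Any limit of $s_k$ satisfies the same inequality for $W$ at $y$, and therefore equals $\nabla W(y)$. ∎

Call a state of the exact model *regular* if the optimal decision is unique and, when $t<T$, $Q_y(m,y)$ lies in the relative interior of the normal cone of $Y$ at the optimal $y$.

**Lemma 2.** *In every model, $Q^n(\xi,m,\cdot)$ has a unique maximizer for almost every $m$. In the exact model almost every state is regular.*

*Proof.* The semiconvex function $\max_yQ^n(\xi,\cdot,y)$ is differentiable almost everywhere. At such a point its gradient equals $u_m(m,y)$ for every maximizer $y$. Injectivity in A.1 gives uniqueness, and A.3 gives uniqueness of $d$.

A maximizer satisfies $m=\iota(y,s-\nabla W(y))$ with $s$ in the normal cone at $y$. The pairs $(y,s)$ with $s$ on the relative boundary of that cone lie in finitely many polyhedra of dimension at most $N-1$. Their image under this $C^1$ map is null. ∎

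We define matrices $G$ at regular states, and $H$ everywhere, by backward recursion. At $T$, let $G=u_{mm}$ at the optimal choice. For $t<T$, let
$$H_t(\xi,y)=\beta B^\top\!\int G_{t+1}(z',By+w)\,\nu(dw)\,B,\qquad G_t=u_{mm}+u_{my}P(P^\top A^0P)^{-1}P^\top u_{ym}.\tag{3}$$
Here $G_t$ is evaluated at the optimal decision. The columns of $P$ are an orthonormal basis for the directions of the face $\mathcal F$ that contains $y$ in its relative interior. At a vertex the second term is zero.

The next lemma shows inductively that $G$ is the Hessian of some $v^\pi$. Thus $-\Lambda\,\mathrm{Id}\le G\le0$ and $A^0\ge\alpha\,\mathrm{Id}$, so the recursion is well defined.

**Lemma 3.**

*(a) Let $m$ be regular, let $m_k,a_k,a_k'\to m$, and let $\pi_k$ be optimal at $m_k$. Then*
$$\nabla v^{\pi_k}(a_k)-\nabla v^{\pi_k}(a_k')=G(m)(a_k-a_k')+o(|a_k-a_k'|).$$

*(b) Let $y_k,x_k,x_k'\to y$, and let $\pi_k$ be optimal at $y_k$. Then*
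$$\nabla W^{\pi_k}(x_k)-\nabla W^{\pi_k}(x_k')=H(y)(x_k-x_k')+o(|x_k-x_k'|).$$

*Proof.* At date $T$, $\pi_k$ is eventually the unique optimal choice at $m$, so (a) holds.

*Item (a) at $t+1$ implies (b) at $t$.* Almost surely, $By+w$ is regular and $\pi_k(w_k)$ is optimal at $By_k+w_k$. We may assume $h_k=x_k-x_k'\neq0$. By (a),
$$|h_k|^{-1}\big[\nabla v^{\pi_k(w_k)}(Bx_k+w_k)-\nabla v^{\pi_k(w_k)}(Bx_k'+w_k)-G(By+w)Bh_k\big]\to0$$
almost surely. The expression is bounded by Lemma 1(a). Taking expectations and multiplying by $\beta B^\top$ gives (b).

*Item (b) at $t$ implies (a) at $t$.* Let $(d,y)$ be optimal at $m$. By uniqueness and Lemma 1(b), $\pi_k$ eventually starts with $d$, and $y_k=y^{\pi_k}(m_k)\to y$. The continuation of $\pi_k$ is optimal at $y_k$. The points $x_k=y^{\pi_k}(a_k)$ and $x_k'=y^{\pi_k}(a_k')$ also tend to $y$, and $|x_k-x_k'|\le(\Lambda/\alpha)|a_k-a_k'|$. By Lemma 1,
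$$s_k:=u_y(a_k,x_k)+\nabla W^{\pi_k}(x_k)\to s:=Q_y(m,y).$$

The point $x_k$ maximizes the linear form $s_k$ on $Y$. By regularity, the maximizers of $s$ are exactly the face $\mathcal F$. For large $k$, no vertex outside $\mathcal F$ maximizes $s_k$. Hence $x_k\in\mathcal F$, and being close to $y$, it lies in the relative interior. It follows that $P^\top s_k=0$.

The same holds for $x_k'$. Subtracting the two equations and using (b),
$$x_k-x_k'=P(P^\top A^0P)^{-1}P^\top u_{ym}(a_k-a_k')+o(|a_k-a_k'|).\tag{4}$$
Substituting into $\nabla v^\pi(a)=u_m(a,y^\pi(a))$ gives (a). ∎

**Proof of Claim 1.** Lemma 3 with $n_k=\infty$ and a fixed plan shows that $G$ and $H$ in (3) are the Hessians of $v^\pi$ and $W^\pi$ for any optimal plan. The function $H$ is continuous because it is the convolution of a bounded function with a density.

Let $V=V_{t+1}(z',\cdot)$, let $D^2V$ be its distributional Hessian, and set $M=D^2V-G\,dm$. The singular part of $M$ is positive semidefinite by semiconvexity. So is its absolutely continuous part, because at almost every point $V$ has an Alexandrov Hessian and is touched from below by some $v^\pi$ with Hessian $G$. Integration by parts gives
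$$\Gamma(y)=\beta B^\top\Big[\int f(m-By)\,M(dm)\Big]B\ \ge0 .\tag{5}$$
Cutoffs in this step are removed using A.2 and monotone convergence for $D^2V+\Lambda\,\mathrm{Id}\,dm\ge0$. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 1.** For finite $n$, partition the points of $Y$ where $W^n$ is differentiable into finitely many Borel sets, on each of which one plan $\pi$ is optimal. On such a set $\Theta^n$ agrees with the Lipschitz map $\Theta^\pi(y)=\iota(y,-\nabla W^\pi(y))$. Its absolute Jacobian is, almost everywhere,
$$j_n=\frac{\det(-u_{yy}-\nabla^2W^\pi)}{|\det u_{ym}|},$$
evaluated at $(\Theta^n(y),y)$. By Lemma 1(c), $\Theta^n\to\Theta$ uniformly where defined. The $j_n$ are therefore uniformly bounded.

At almost every $y$, all the countably many functions $W^\pi$ of the discretized models are twice differentiable. Let $\pi_n$ be optimal at such a $y$. Apply Lemma 3(b) to a difference quotient that is within $1/n$ of the derivative, in a direction attaining $\|\nabla^2W^{\pi_n}(y)-H(y)\|$. This gives $\nabla^2W^{\pi_n}(y)\to H(y)$. Thus
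$$j_n\to j^0:=\det A^0/|\det u_{ym}|$$
in $L^1(Y)$, and $j^0$ is continuous and positive.

If $y\in Y^{\rm o}$ maximizes $Q^n(m,\cdot)$, then the semiconvex function $W^n$ is touched from above at $y$ by a smooth function. It is therefore differentiable there, $m=\Theta^n(y)$, and $y\in\mathcal S_n$. For $\psi\in C_c(Y^{\rm o})$, the area formula and Lemma 2 now give
$$\int_{\mathcal S_n}\psi\,j_n\,dy=\int\psi(y^n(m))\,dm .\tag{6}$$
The same identity holds in the exact model with $j=\det A/|\det u_{ym}|$, since $A\ge0$ on $\mathcal S$.

By Lemmas 1(b) and 2, $y^n(m)\to y(m)$ almost everywhere. The integrands on the right of (6) vanish outside a fixed bounded set. Hence $\int_{\mathcal S_n}\psi j^0\to\int_{\mathcal S}\psi j$. Replacing $\psi$ by $\psi/j^0$ gives $\int_{\mathcal S_n}\psi\to\int\psi\rho$. This extends to $\psi=\mathbf 1_U$ by density in $L^1$.

Finally, if $V_{t+1}$ is not $C^1$, then $M\ne0$, because $G$ is bounded. Under the stated conditions (5) gives $\Gamma\neq0$. On $\mathcal S$ we then have $0\le A\le A^0$ and $A\ne A^0$, so $\rho<1$. ∎

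**Proof of Corollary 1.** At almost every $m$ the following hold for all finite $n$: the maximizer is unique, every $y^\pi$ is differentiable, and any two $y^\pi$ that agree at $m$ have the same derivative there.

At states near such an $m$, each maximizer is given by a plan that is optimal at $m$, because there are finitely many plans. So $y^n$ is differentiable at $m$, with the derivative of $y^{\pi_n}$ for any such plan $\pi_n$.

The derivation of (4) applies with $d$ fixed and $P=\mathrm{Id}$. Using difference quotients as above gives the limit. The formula for $\partial_my$ follows from the implicit function theorem. ∎

**Proof of Proposition 1.** For $y\in U$, the unique maximizer of $Q(\Theta(y),\cdot)$ is $y$. By uniform convergence, all maximizers of $Q^n(\Theta^n(y),\cdot)$ are interior once $n$ is large, uniformly in $y\in U$. Fix such an $n$. At kinks of $W^n$, which the grid misses almost surely, define $\Theta^n$ using any optimal plan.

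By Fubini's theorem, the quantity in the proposition is the measure of those $y\in U$ that are retained in the grid $y+\epsilon\mathbb Z^N$. It suffices to show that almost every $y$ is eventually classified correctly. Write $m=\Theta^n(y)$.

We use the following consequence of having finitely many plans. If $W^n$ is differentiable at $x$, then any plan optimal near enough to $x$ is optimal at $x$, and its gradient there is $\nabla W^n(x)$.

*Suppose $y\notin\mathcal S_n$.* Let $y^*\ne y$ be an interior maximizer at $m$, so that $W^n$ is differentiable at $y^*$. The grid point $y_j$ nearest to $y^*$ has $m_j=m+O(\epsilon)$ and $v_j\to Q^n(m,y^*)>Q^n(m,y)$. All three deletion conditions hold for small $\epsilon$.

*Suppose $y\in\mathcal S_n$.* By Lemma 2, the area formula and $j_n>0$, almost every such $y$ is the unique maximizer at $m$. If points $y_j$ delete $y$ along a sequence $\epsilon\to0$, then $m_j\to m$ and $\liminf v_j\ge Q^n(m,y)$. Uniqueness forces $y_j\to y$. Eventually, then, $y_j=y^\pi(m_j)$ and $y=y^\pi(m)$ for a common plan $\pi$. Lemma 1(a) contradicts the jump condition. ∎

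## Appendix C. Proofs for Section 4

Write $V=V_{t+1}(z',\cdot)$ and $x=By+b$. Let $\gamma=\mathcal N(x,\sigma^2\mathrm{Id})$, with density $f_\gamma$. Let $R_d$ be the open set on which $d$ is the only optimal choice, and let $\Sigma$ be the set of ties. Then $\gamma(R_d)=p_d$ and $\partial R_d\subset\Sigma$.

We use two standard forms of the Gaussian isoperimetric inequality (Borell, 1975; Cianchi et al., 2011):

- The $r$-neighbourhood of a Borel set $R$ has measure at least $\Phi(\Phi^{-1}(\gamma(R))+r/\sigma)$.
- If $R$ has locally finite perimeter and reduced boundary $\partial^*R$, then $\int_{\partial^*R}f_\gamma\,d\mathcal H^{N-1}\ge\sigma^{-1}\phi(\Phi^{-1}(\gamma(R)))$.

**Proof of Theorem 2(1).** We may assume $y\in\mathcal S$ and $\delta>0$. By (3) and G.1,
$$A^0\le\Lambda\,\mathrm{Id}+\Lambda B^\top B\le2\Lambda^3B^\top B .$$
Using $-\log(1-s)\ge s$ and then (5),
$$-\log\rho\ge\operatorname{tr}\big((A^0)^{-1}\Gamma\big)\ge\frac{\beta}{2\Lambda^3}\int f_\gamma\,d(\operatorname{tr}M).\tag{7}$$

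The field $\nabla V$ has locally bounded variation. By the Federer–Vol'pert theorem (Ambrosio et al., 2000, Theorem 3.78), $\mathcal H^{N-1}$-almost every point is either a point of approximate continuity or a jump point, with one-sided limits $\lambda^\pm$ and unit normal $e$. On the jump set, $D^2V=(\lambda^+-\lambda^-)e^\top\,\mathcal H^{N-1}$.

The blow-ups of $V$ at $m$ converge to the support function of the subdifferential $\partial V(m)$, and their gradients converge in $L^1_{\rm loc}$. So $\partial V(m)$ is a singleton in the first case. In the second it is the segment $[\lambda^-,\lambda^+]$, and $\lambda^+-\lambda^-$ is a positive multiple of $e$.

Shadow values of optimal decisions belong to $\partial V(m)$, which therefore has diameter at least $\delta$ on $\Sigma$. Since $M\ge0$ and $\Sigma$ is Lebesgue null,
$$\operatorname{tr}M\ge\delta\,\mathcal H^{N-1}|_\Sigma .$$

In particular $\mathcal H^{N-1}|_\Sigma$ is locally finite, so each $R_d$ has locally finite perimeter. A set has density $1/2$ at points of its reduced boundary, so no point lies in more than two of the sets $\partial^*R_d$. Isoperimetry gives
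$$\int_\Sigma f_\gamma\,d\mathcal H^{N-1}\ge\frac12\sum_d\int_{\partial^*R_d}f_\gamma\,d\mathcal H^{N-1}\ge\frac{\mathcal I(p_t)}{2\sigma}.$$
Combining these bounds with (7) proves the claim. ∎

The reverse inequality rests on the next lemma.

**Lemma 4.** *Let $g$ be standard normal in $\mathbb R^N$. Let $X$ be an $\ell$-Lipschitz gradient field with $|X(0)|\le\ell\sqrt N$, and set $Z=g\cdot X(g)-\operatorname{div}X(g)$. For any event $F$, with $q=\min\{\mathbb P(F),1-\mathbb P(F)\}$,*
$$\mathbb E[Z\mathbf 1_F]\le6\ell\,q\Big(\sqrt{N\log(1/q)}+\log(1/q)\Big).$$

*Proof.* For $|s|\le1/(2\ell)$, the map $g\mapsto g-sX(g)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(\mathrm{Id}-s\,\partial X)\,e^{s\,g\cdot X-s^2|X|^2/2}\Big]=1 .$$
The matrix $s\,\partial X$ is symmetric with eigenvalues in $[-\frac12,\frac12]$. On that interval $\log(1-a)\ge-a-a^2$. Hence
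$$\mathbb E\,e^{sZ-s^2|X|^2/2}\le e^{s^2\ell^2N}.$$
Since $|X|^2/2\le\ell^2(N+|g|^2)$, we also have
$$\mathbb E\,e^{s^2|X|^2/2}\le e^{s^2\ell^2N}(1-2s^2\ell^2)^{-N/2}\le e^{3s^2\ell^2N}.$$
By Cauchy–Schwarz, with $\theta=s/2$,
$$\mathbb E\,e^{\theta Z}\le e^{8\theta^2\ell^2N}\qquad\text{for }|\theta|\le1/(4\ell).$$
In particular $\mathbb EZ=0$, which settles the case $q=0$.

If $\mathbb P(F)=q>0$, Jensen's inequality gives $\theta\,\mathbb E[Z\mid F]\le\log(1/q)+8\theta^2\ell^2N$. Take
$$\theta=\frac1{4\ell}\min\Big\{1,\sqrt{\log(1/q)/N}\Big\}.$$
If $\mathbb P(F)>1/2$, apply this argument to $-Z$ and the complement of $F$. ∎

**Proof of Theorem 2(2).** By G.2, $\mathcal S=Y^{\rm o}$ and $A\ge\alpha\,\mathrm{Id}$. Thus
$$-\log\rho=\log\det(\mathrm{Id}+A^{-1}\Gamma)\le\alpha^{-1}\operatorname{tr}\Gamma_t(y).$$
We bound $\operatorname{tr}\Gamma_t$ at every $y\in Y$.

Let $V^d$ be the date $t+1$ value conditional on choosing $d$. By G.2 its maximizer is $(\Lambda/\alpha)$-Lipschitz, so $\nabla V^d=u_m$ is $\Lambda(1+\Lambda/\alpha)$-Lipschitz. The size bounds in G.2 give $|\nabla V^d(x)|\le C\sqrt N$. Hence the fields
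$$X_d(g)=\sigma^{-1}\nabla V^d(x+\sigma g)$$
satisfy the hypotheses of Lemma 4, with $\ell$ depending only on $\alpha,\Lambda,\sigma$. Let $Z_d$ be the corresponding variables and put $m=x+\sigma g$.

Gaussian integration by parts gives $\int f_\gamma\,d(\operatorname{tr}D^2V)=\sigma^{-1}\mathbb E[g\cdot\nabla V(m)]$. Since $V=V^d$ on $R_d$,
$$\int f_\gamma\,d(\operatorname{tr}M)=\sum_d\mathbb E\big[Z_d\mathbf 1_{\{m\in R_d\}}\big]+\mathbb E\operatorname{tr}\big(\nabla^2V(m)-G(m)\big).\tag{8}$$
By Lemma 4, the sum is at most $C\Psi(p_t)$, where $\Psi=\sqrt N\,\mathcal I+\mathrm{Ent}$. For the one entry $p_d$ that may exceed $1/2$, we use $(1-p_d)\log\frac1{1-p_d}\le\mathrm{Ent}(p_t)$.

The last term in (8) vanishes if $t+1=T$. Otherwise, near a regular state the exact policy stays in one face, as in Lemma 3. The implicit function theorem then shows that $\nabla^2V(m)$ is given by the formula for $G$ in (3), with $A$ in place of $A^0$.

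Write $A_P=P^\top AP\ge\alpha\,\mathrm{Id}$ and $\Gamma_P=P^\top\Gamma_{t+1}P\ge0$. The matrix $A_P^{-1}-(A_P+\Gamma_P)^{-1}$ is positive semidefinite, and its trace is
$$\operatorname{tr}\big(A_P^{-1}\Gamma_P(A_P+\Gamma_P)^{-1}\big)\le\alpha^{-2}\operatorname{tr}\Gamma_{t+1}.$$
So $\operatorname{tr}(\nabla^2V-G)\le\alpha^{-2}\|u_{my}\|^2\operatorname{tr}\Gamma_{t+1}$, where $\Gamma_{t+1}$ is evaluated at the optimal decision. Now (5) and (8) give
$$\operatorname{tr}\Gamma_t\le C\,\Psi(p_t)+\kappa\,\mathbb E\operatorname{tr}\Gamma_{t+1}.$$
Iterating proves the claim. ∎

**Proof of Corollary 2.** Combine Theorem 2 with (2), using $\mathrm{Ent}\le\log K\le\sqrt{N\log K}$ and $\kappa\le\Lambda^4/\alpha^2$. ∎

**Proof of Theorem 3.** Write $r=r_n$ and $x_i=By+w_i$. Ties are kinks of $V$, so $\Sigma$ is null. Almost surely $V$ is differentiable at every $x_i$. We show that $y$ does not survive if some $x_i$ is within distance $r$ of a point $m^*\in\Sigma$.

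Some $\lambda\in\partial V(m^*)$ satisfies $|\lambda-\nabla V(x_i)|\ge\delta/2$. Put
$$a=\lambda+\Lambda(m^*-x_i)-\nabla V(x_i),\qquad\text{so that}\qquad|a|\ge\delta/2-\Lambda r\ge7\delta/16 .$$
Apply the subgradient inequality for the convex function $V+\Lambda|\cdot-x_i|^2/2$, first at $m^*$ and then at $x_i$. For every $\zeta$,
$$V(x_i+\zeta)\ge V(x_i)+\nabla V(x_i)\cdot\zeta-\tfrac\Lambda2|\zeta|^2+\big(a\cdot\zeta-|a|r\big).$$
At the other draws the same inequality holds without the last bracket, by semiconvexity.

Choose $\zeta=2ra/|a|$ and deviate to $y+B^{-1}\zeta$. This is feasible because $|B^{-1}\zeta|\le2\Lambda r$. The first-order terms cancel by the Euler equation, so the gain is at least
$$\frac\beta n|a|r-2\Lambda r^2-2\Lambda^3r^2\ \ge\ \frac{\beta\delta r}{n}\Big(\frac7{16}-\frac14\Big)>0 .$$

Survival therefore requires all $n$ draws to be farther than $r$ from $\Sigma$. The set of points of $R_d$ with this property has its $r$-neighbourhood inside $R_d$. By isoperimetry, its measure is at most $\Phi(\Phi^{-1}(p_d)-r/\sigma)$. Summing over $d$ and using independence gives the first bound.

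If $s(1+|\tau|)\le1$, then $\phi\ge\phi(\tau)/e$ on $[\tau-s,\tau]$, so $\Phi(\tau-s)\le\Phi(\tau)-s\phi(\tau)/e$. The first bound is then at most $\big(1-r\,\mathcal I(p)/(e\sigma)\big)^n$, which gives the second. ∎

## Appendix D. Proof of Proposition 2

Here $V_1=\frac12\sum_i(q-|m^{(i)}|^2)^+$, so $\nabla^2W$ and $H$ are block diagonal, and $-\mathrm{Id}\le H\le0$. For $y\in Y$ we have $|y^{(i)}|\le1$.

Let $e$ be a unit vector within one block, and put $m=y+g$ with $g$ standard normal. Since $|e\cdot\nabla V_1(m)|\le|e\cdot m|$,
$$e^\top\nabla^2W(y)\,e=\mathbb E[(e\cdot\nabla V_1(m))(e\cdot g)]\le\big(\mathbb E(e\cdot m)^2\big)^{1/2}\le\sqrt2 .$$
Thus $A\ge(2-\sqrt2)\,\mathrm{Id}\ge\frac12\mathrm{Id}$ and $A^0\le3\,\mathrm{Id}$. The remaining assumptions are immediate.

Across the sphere $|m^{(i)}|=\sqrt q$, the gradient of $V_1$ jumps by $\sqrt q$. By (5), the trace of block $i$ of $\Gamma$ is $\sqrt q$ times the integral of the $\mathcal N(y^{(i)},\mathrm{Id})$ density over that sphere. By symmetry and Jensen's inequality, this integral is at least $\exp(-1/2)\,\chi_q(\sqrt q)$, where $\chi_q$ is the density of the norm of a standard normal vector in $\mathbb R^q$.

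Stirling's upper bound for the gamma function gives $\chi_q(\sqrt q)\ge\exp(-1/6)/\sqrt\pi$. Each block therefore has trace at least $\sqrt q/4$. Using the first inequality in (7) and $kq\ge N/2$,
$$-\log\rho\ge\frac{\operatorname{tr}\Gamma}3\ge\frac{k\sqrt q}{12}\ge\frac{\sqrt{Nk}}{17}.\qquad∎$$
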